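# A SHORT PROOF OF THE EXPANSION OF THE RESIDUAL-BASED EMPIRICAL DISTRIBUTION FUNCTION IN NONPARAMETRIC REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Müller, Schick and Wefelmeyer (2009) derived a uniform stochastic expansion for the empirical distribution function of the residuals of an undersmoothed local polynomial smoother. In their model the covariate is quasi-uniform on the $m$-dimensional unit cube and independent of the error, and the regression function has Hölder smoothness $s>3m/2$. The error is centered, with a moment of order above $4s/(2s-m)$ and a Hölder density with exponent above $m/(2s-m)$. We give an elementary proof, based on rounding the errors and conditioning on the rounded values. It uses no entropy bound, no Donsker theorem and no derivative of the smoother or the kernel. A few more lines extend the expansion to $s>m$, under the same two conditions on the error.

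## 1. Introduction and Main Results

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent observations from the model

$$Y=r(X)+\varepsilon,$$

in which $X$ and $\varepsilon$ are independent and $E[\varepsilon]=0$. Throughout, $X$ is *quasi-uniform* on $\mathscr C=[0,1]^m$: its density $g$ vanishes off $\mathscr C$ and lies between two positive constants on $\mathscr C$. The function $r$ will belong to the Hölder space $H(d,\gamma)$, $0<\gamma\le1$. Thus it is $d$ times continuously differentiable on $\mathscr C$, and its partial derivatives of order $d$ are Hölder with exponent $\gamma$.

Write $\psi(u)$ for the vector of all monomials $u_1^{i_1}\cdots u_m^{i_m}/(i_1!\cdots i_m!)$ of degree at most $d$, and put $e=\psi(0)$. Take a bandwidth $c_n$ and a product $w(u)=w_1(u_1)\cdots w_m(u_m)$ of densities. The *local polynomial smoother* of degree $d$ is $\hat r(x)=e^\top\hat\beta$, where $\hat\beta$ minimizes

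$$\sum_{k=1}^n\Big(Y_k-\beta^\top\psi\Big(\frac{X_k-x}{c_n}\Big)\Big)^2w\Big(\frac{X_k-x}{c_n}\Big).$$

Müller, Schick and Wefelmeyer (2009) expanded the empirical distribution function of the residuals $Y_j-\hat r(X_j)$. The difficulty is that $\hat r(X_j)$ depends on the errors with which it is compared. They overcome it by placing an approximation of $\hat r-r$ in a Hölder ball. They then use the bracketing entropy of this ball and Theorem 2.2 of Müller, Schick and Wefelmeyer (2007). Akritas and Van Keilegom (2001) and Neumeyer and Van Keilegom (2010) use Donsker classes in a similar way for heteroscedastic models.

We remove the dependence directly. Cut the real line into short bins and round each error to the mean of its bin. The rounding errors are small and centered, so the fitted values move by only $o_p(n^{-1/2})$. Given the rounded errors and the covariates, the new fitted values are constants, while the true errors are still independent. Moreover, at a point $t$ only the few errors in the bin of $t$ matter.

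The first lemma, proved in Section 2, collects what we need about the smoother.

**Lemma 1.** *Let $r$ belong to $H(d,\gamma)$ with $s=d+\gamma>m$, let $w_1,\dots,w_m$ be bounded with support $[-1,1]$, and let $c_n\sim(n\log n)^{-1/(2s)}$. Put $N=nc_n^m$. Then there are a constant $C$ and $n\times n$ matrices $W$, depending on the covariates only, such that*

$$\max_{j,k}|W_{jk}|\le C/N,\qquad \max_j\sum_k|W_{jk}|\le C,\tag{1.1}$$

$$E\Big[\sum_k\Big(\sum_jW_{jk}-1\Big)^2\Big]=o(n),\tag{1.2}$$

$$\max_j\Big|\hat r(X_j)-r(X_j)-\sum_kW_{jk}\varepsilon_k\Big|=o_p(n^{-1/2}).\tag{1.3}$$

The second lemma, proved in Section 3, is the rounding argument.

**Lemma 2.** *Let $\varepsilon$ have mean zero, a finite moment of order $\zeta\ge2$, and a density $f$ that is Hölder with exponent $\xi\in(0,1]$. Let $N\le n$ and $\ell=N^{-1/2}(\log n)^2$ satisfy*

$$n^{2/3}=o(N),\qquad n=o(N^{\zeta/2}),\qquad \ell^{1+\xi}=o(n^{-1/2}).\tag{1.4}$$

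*Let $W$ be independent of the errors and satisfy (1.1) and (1.2). If $\delta_1,\dots,\delta_n$ are random variables with $\max_j|\delta_j-\sum_kW_{jk}\varepsilon_k|=o_p(n^{-1/2})$, then*

$$\sup_{t\in\mathbb R}\Big|\sum_{j=1}^n\big(\mathbf 1[\varepsilon_j\le t+\delta_j]-\mathbf 1[\varepsilon_j\le t]-f(t)\varepsilon_j\big)\Big|=o_p(n^{1/2}).$$

Together they give Theorem 1 of Müller, Schick and Wefelmeyer (2009). There the $w_i$ have $m+2$ continuous derivatives; here they need only be bounded.

**Theorem 1.** *Let the assumptions of Lemma 1 hold with $s>3m/2$. Let $\varepsilon$ have mean zero, a finite moment of order $\zeta>4s/(2s-m)$, and a density $f$ that is Hölder with exponent $\xi>m/(2s-m)$. Then*

$$\sup_{t\in\mathbb R}\Big|\frac1n\sum_{j=1}^n\mathbf 1[Y_j-\hat r(X_j)\le t]-\frac1n\sum_{j=1}^n\mathbf 1[\varepsilon_j\le t]-f(t)\frac1n\sum_{j=1}^n\varepsilon_j\Big|=o_p(n^{-1/2}).$$

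*Proof.* Up to a power of $\log n$, the order of $N$ is $n^\theta$ with $\theta=1-m/(2s)$. The conditions on $s$, $\zeta$ and $\xi$ say that $\theta>2/3$, $\theta\zeta>2$ and $\theta(1+\xi)>1$. Hence (1.4) holds. Apply Lemma 2 with $W$ from Lemma 1 and $\delta_j=\hat r(X_j)-r(X_j)$. □

**Remark 1.** *Theorem 1 remains true with $s>m$ in place of $s>3m/2$.* The condition $n^{2/3}=o(N)$ is used only in (3.5) below, to show that

$$\frac{n}{N\ell}\,\max_B\big|E[\varepsilon\mathbf 1[\varepsilon\in B]]\big|=o(n^{1/2}),$$

where $B$ runs through intervals of length $\ell$. Suppose $m<s\le3m/2$. Then $\zeta>3$ and $\xi>1/2$. Being bounded, $f$ is also Hölder with exponent $1/2$, say with constant $A$. So $f\ge f(t)/2$ on the interval of length $f(t)^2/(4A^2)$ that starts at $t$ and points away from zero. This gives $E[|\varepsilon|^3]\ge|tf(t)|^3/(8A^2)$, and $tf(t)$ is bounded. The left-hand side of the display is therefore $O(n/N)$, which is $o(n^{1/2})$ because $s>m$.

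**Remark 2.** Apart from moment calculations, the proof uses only the inequalities of Bernstein and Doob and the Lebesgue differentiation theorem. The smoother is examined only at the $n$ design points, so no uniform rates over $\mathscr C$ are needed for it or for its derivatives.

**Remark 3.** We know of no earlier use of the rounding argument for residuals, but the other ingredients have precedents.

- Properties (1.1) and (1.3) are classical; see Tsybakov (2009, Section 1.6). The eigenvalue bound in Section 2 is that of Müller, Schick and Wefelmeyer (2009).
- Müller, Schick and Wefelmeyer (2004) treat a *smoothed* residual distribution function for $m=1$. Their Lemma 4.4 is a version of (1.2) for continuous $g$, and we follow its proof with Lebesgue points in place of continuity. The truncation in Proposition 1 and a bilinear form like our $T_B$ also appear there.
- The mean of $T_B$ is a bias of the kind found by Mammen (1996) in linear models of growing dimension.
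- Proposition 2 is the standard symmetrization argument; see van der Vaart and Wellner (1996, Section 2.3).
- In purpose, the rounding resembles Le Cam's discretization of preliminary estimators, and the use of leave-one-out stability instead of Donsker conditions by Chen, Syrgkanis and Austern (2022).

## 2. Proof of Lemma 1

Write $|\cdot|$ for the maximum norm and $u_{jk}=(X_k-X_j)/c_n$. For a bounded measurable function $v$ that vanishes off $[-1,1]^m$, possibly vector or matrix valued, set

$$\hat v_j=\frac1N\sum_kv(u_{jk}),\qquad \bar v(x)=\int v(u)g(x+c_nu)\,du.$$

Given $X_j$, the terms $v(u_{jk})$, $k\ne j$, are independent and bounded, with mean $c_n^m\bar v(X_j)$ and variance $O(c_n^m)$. The term with $k=j$ contributes $O(1/N)$ to $\hat v_j$. By Bernstein's inequality (4.1), $|\hat v_j-\bar v(X_j)|$ exceeds a fixed positive number with a probability that is exponentially small in $N$. Hence

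$$\max_j|\hat v_j-\bar v(X_j)|=o_p(1).\tag{2.1}$$

Let $V=\psi\psi^\top w$. The cube $[-1,1]^m$ is the union of $2^m$ unit cubes $O$ with a corner at the origin. Each matrix $\int_OV(u)\,du$ is positive definite, since $w$ gives positive mass to $O$ and a nonzero polynomial vanishes only on a null set. For $x\in\mathscr C$ and $c_n\le1/2$, one of these cubes satisfies $x+c_nO\subset\mathscr C$. So the eigenvalues of $\bar V(x)$ are bounded away from zero, uniformly in $x\in\mathscr C$ and large $n$.

Apply (2.1) to $V$ and to the indicator of $[-1,1]^m$. We find positive constants $\lambda$ and $K$ for which the following event $A_n$ has probability tending to one: for every $j$, the eigenvalues of $\hat V_j$ are at least $\lambda$, and at most $KN$ indices $k$ satisfy $|u_{jk}|\le1$. Define

$$W_{jk}=\frac1N\,e^\top\hat V_j^{-1}\psi(u_{jk})w(u_{jk})\quad\text{on }A_n,$$

and $W=0$ off $A_n$. The entries of $W$ are uniformly $O(1/N)$, and each row and each column has at most $KN$ nonzero entries. This gives (1.1).

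On $A_n$, the normal equations and the definition of $\hat V_j$ yield

$$\hat r(X_j)=\sum_kW_{jk}Y_k,\qquad \sum_kW_{jk}\psi(u_{jk})=e.$$

Thus $\sum_kW_{jk}P(X_k)=P(X_j)$ for all polynomials $P$ of degree at most $d$. Take for $P$ the Taylor polynomial of $r$ at $X_j$. It is within $O(c_n^s)$ of $r$ at every $X_k$ with $W_{jk}\neq0$. So $\sum_kW_{jk}r(X_k)-r(X_j)$ is uniformly $O(c_n^s)=o(n^{-1/2})$, which proves (1.3).

The column sums $S_k=\sum_jW_{jk}$ are identically distributed and bounded by a constant. For (1.2) it is therefore enough that $S_1=1+o_p(1)$. By the Lebesgue differentiation theorem,

$$\omega_n(x)=\int_{[-2,2]^m}|g(x+c_nu)-g(x)|\,du\to0$$

for almost every $x$. If $|y-x|\le c_n$, then $|\bar v(y)-g(x)\int v|\le\omega_n(x)\sup|v|$. With (2.1) this shows

$$\max_{j:\,|u_{j1}|\le1}\Big|\hat v_j-g(X_1)\int v\Big|=o_p(1).$$

Put $\Psi=\int V$, so that $\int\psi w=\Psi e$. The choices $v=V$ and $v(u)=\psi(-u)w(-u)$ give

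$$\hat V_j^{-1}=\frac{\Psi^{-1}}{g(X_1)}+o_p(1),\qquad \frac1N\sum_j\psi(u_{j1})w(u_{j1})=g(X_1)\Psi e+o_p(1),$$

the first uniformly over the $j$ with $|u_{j1}|\le1$. On $A_n$ there are at most $KN$ such $j$. Hence $S_1=e^\top\Psi^{-1}\Psi e+o_p(1)=1+o_p(1)$. □

## 3. Proof of Lemma 2

Let $\sigma^2$ be the error variance, $\Lambda$ the Hölder constant of $f$, and $L=\sup f$, which is finite for a Hölder density. Note that $n^{-1/2}\le\ell\to0$ and $\ell^2=o(n^{-1/2})$.

Consider the two partitions of $\mathbb R$ into *bins* $B=(z,z+\ell]$, one with $z\in\ell\mathbb Z$ and one with $z\in\ell/2+\ell\mathbb Z$. Every $t$ lies in the middle half $[z+\ell/4,z+3\ell/4]$ of a bin from one of them. We may therefore fix one partition and consider only those $t$ that lie in the middle half of one of its bins. Set

$$p_B=P(\varepsilon\in B)\le L\ell,\qquad G_B=\{j:\varepsilon_j\in B\},\qquad n_B=\#G_B.$$

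Let $F_B$ be the distribution function of $\varepsilon$ given $\varepsilon\in B$, taken to be uniform on $B$ if $p_B=0$. Define the rounded errors and their weighted sums by

$$\varepsilon_j^*=\int x\,dF_B(x)\quad\text{for }j\in G_B,\qquad a_j=\sum_kW_{jk}\varepsilon_k^*.$$

*Step 1: the effect of rounding.* The $\varepsilon_k^*$ are i.i.d. and centered. By Jensen's inequality, their absolute moments of orders $2$ and $\zeta$ do not exceed those of $\varepsilon$. The variables $U_k=(\varepsilon_k-\varepsilon_k^*)/\ell$ are i.i.d., centered and bounded by one. Proposition 1 of Section 4, applied to both sequences, gives

$$\max_j|a_j|=o_p(\ell),\qquad \eta:=\max_j|\delta_j-a_j|=o_p(n^{-1/2})+o_p(\ell^2)=o_p(n^{-1/2}).\tag{3.1}$$

With $S_k=\sum_jW_{jk}$ we also have

$$\sum_ja_j-\sum_j\varepsilon_j=\sum_k(S_k-1)\varepsilon_k^*-\ell\sum_kU_k=o_p(n^{1/2}),\tag{3.2}$$

since the two terms have second moments $o(n)$, by (1.2), and $O(n\ell^2)$.

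*Step 2: fluctuations within a bin.* Let

$$D_B=\sup_{x\in\mathbb R}\Big|\sum_{j\in G_B}\big(\mathbf 1[\varepsilon_j\le x+a_j]-F_B(x+a_j)\big)\Big|,$$

and let $D_B^0$ be the same quantity with all $a_j$ replaced by zero. Condition on $W$ and on the bins into which the $n$ errors fall. Then $G_B$ and $a_1,\dots,a_n$ are fixed, and the $\varepsilon_j$, $j\in G_B$, are independent with distribution function $F_B$. By Proposition 2 of Section 4, the fourth moments of $D_B$ and $D_B^0$ are at most $152\,E[n_B^2]$.

Since $n_B$ is binomial, both $E[n_B^2]$ and $E[(n_B-np_B)^4]$ are at most $np_B+3n^2p_B^2$. The sum of this bound over all bins is at most $n+3Ln^2\ell=o(n^2)$. Consequently

$$\max_B\big(D_B+D_B^0+|n_B-np_B|\big)=o_p(n^{1/2}).\tag{3.3}$$

*Step 3: a bilinear form.* Put $\chi_{Bj}=\mathbf 1[\varepsilon_j\in B]-p_B$ and

$$T_B=\sum_{j\in G_B}a_j-p_B\sum_{j=1}^na_j=\sum_{j,k}W_{jk}\chi_{Bj}\varepsilon_k^*.$$

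The pairs $(\chi_{Bj},\varepsilon_j^*)$ are i.i.d. and centered. So $\chi_{Bj}\varepsilon_k^*$ and $\chi_{Bj'}\varepsilon_{k'}^*$ are uncorrelated unless $\{j,k\}=\{j',k'\}$, and

$$\operatorname{Var}(T_B\mid W)\le\Big(E[(\chi_{B1}\varepsilon_1^*)^2]+2\sigma^2E[\chi_{B1}^2]\Big)\sum_{j,k}W_{jk}^2.$$

We have $\sum_B\chi_{B1}^2\le2$, and $\sum_{j,k}W_{jk}^2\le C^2n/N$ by (1.1). Hence

$$\sum_B\operatorname{Var}(T_B\mid W)\le6\sigma^2C^2n/N=o(n\ell^2).\tag{3.4}$$

The conditional mean of $T_B$ is $E[\varepsilon\mathbf 1[\varepsilon\in B]]\sum_jW_{jj}$. By the Cauchy–Schwarz inequality, $\ell\ge N^{-1/2}$ and $n^{2/3}=o(N)$,

$$\frac{|E(T_B\mid W)|}{\ell}\le\frac{Cn}{N\ell}\big|E[\varepsilon\mathbf 1[\varepsilon\in B]]\big|\le\frac{Cn\sigma L^{1/2}}{N\ell^{1/2}}=O(nN^{-3/4})=o(n^{1/2}).\tag{3.5}$$

Chebyshev's inequality, summed over the bins, now gives

$$\max_B|T_B|/\ell=o_p(n^{1/2}).\tag{3.6}$$

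*Step 4: conclusion.* As $p_B/\ell$ is the average of $f$ over $B=(z,z+\ell]$, we have

$$|f(x)-p_B/\ell|\le\Lambda\ell^\xi,\qquad x\in B.\tag{3.7}$$

Let $\Delta_B=\sup_{x\in B}|F_B(x)-(x-z)/\ell|$. Then $\Delta_B\le1$, and integrating (3.7) gives $p_B\Delta_B\le\Lambda\ell^{1+\xi}$.

Work on the event $\max_j|a_j|+\eta<\ell/4$, whose probability tends to one by (3.1). Let $t$ lie in the middle half of $B$. Then $t+\delta_j$ and $t+a_j\pm\eta$ lie in $B$ for all $j$. Thus only indices in $G_B$ contribute to

$$R(t)=\sum_{j=1}^n\big(\mathbf 1[\varepsilon_j\le t+\delta_j]-\mathbf 1[\varepsilon_j\le t]\big).$$

Bound $\delta_j$ above and below by $a_j\pm\eta$. Replace the indicators by values of $F_B$, at a cost of $D_B+D_B^0$. Then replace $F_B(x)$ by $(x-z)/\ell$, at a cost of $2n_B\Delta_B$. This yields

$$\begin{aligned}\Big|R(t)-\frac1\ell\sum_{j\in G_B}a_j\Big|&\le D_B+D_B^0+2n_B\Delta_B+n_B\eta/\ell\\ &\le D_B+D_B^0+3|n_B-np_B|+2\Lambda n\ell^{1+\xi}+Ln\eta.\end{aligned}$$

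By (3.3), (1.4) and (3.1), the right-hand side is $o_p(n^{1/2})$ uniformly in $B$. Finally, (3.6), (3.7), (3.2) and $\sum_j\varepsilon_j=O_p(n^{1/2})$ show that

$$\frac1\ell\sum_{j\in G_B}a_j=\frac{T_B}{\ell}+\frac{p_B}{\ell}\sum_{j=1}^na_j=f(t)\sum_{j=1}^n\varepsilon_j+o_p(n^{1/2}),$$

uniformly in $B$ and $t\in B$. This is the assertion. □

## 4. Auxiliary results

We use Bernstein's inequality in the following form; see Hoeffding (1963). If $S$ is a sum of independent centered variables bounded by $M$, and $\operatorname{Var}S\le\nu$, then

$$P(|S|\ge x)\le2\exp\Big(-\frac{x^2}{2\nu+2Mx/3}\Big),\qquad x>0.\tag{4.1}$$

**Proposition 1.** *Let $W$ satisfy (1.1), and let $n=o(N^{\zeta/2})$ for some $\zeta\ge2$. For each $n$, let $Z_1,\dots,Z_n$ be i.i.d., centered and independent of $W$, with $E[|Z_1|^\zeta]$ bounded in $n$. Then*

$$\max_j\Big|\sum_kW_{jk}Z_k\Big|=O_p(N^{-1/2}\log n).$$

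*Proof.* Put $Z_k'=Z_k\mathbf 1[|Z_k|\le N^{1/2}]$. The probability that $Z_k'\ne Z_k$ for some $k$ is at most $nN^{-\zeta/2}E[|Z_1|^\zeta]\to0$. Since $|E[Z_1']|\le N^{-1/2}E[Z_1^2]$, centering the $Z_k'$ changes the weighted sums by $O(N^{-1/2})$.

Given $W$, the variables $N^{1/2}W_{jk}(Z_k'-E[Z_k'])$, $k=1,\dots,n$, are independent, centered and bounded by $2C$. Their variances add up to at most $C^2E[Z_1^2]$. By (4.1), for large $n$ their sum exceeds $3C\log n$ in absolute value with probability at most $2n^{-2}$. Now sum these probabilities over $j$. □

**Proposition 2.** *For independent real random variables $Z_1,\dots,Z_q$,*

$$E\Big[\sup_{x\in\mathbb R}\Big|\sum_{j=1}^q\big(\mathbf 1[Z_j\le x]-P(Z_j\le x)\big)\Big|^4\Big]\le152\,q^2.$$

*Proof.* By Jensen's inequality, the left-hand side does not decrease if $P(Z_j\le x)$ is replaced by $\mathbf 1[Z_j'\le x]$, with $(Z_j')$ an independent copy of $(Z_j)$. The summands are then symmetric, so we may multiply them by independent random signs $\tau_j$. The triangle inequality gives the bound

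$$16\,E\Big[\sup_x\Big|\sum_j\tau_j\mathbf 1[Z_j\le x]\Big|^4\Big].$$

Given the $Z_j$, these sums are partial sums of the signs, taken in the order of increasing $Z_j$. By Doob's $L_4$ inequality, the last expectation is at most $(4/3)^4E[(\tau_1+\dots+\tau_q)^4]\le3(4/3)^4q^2$. □

## References

[1] M. G. Akritas and I. Van Keilegom (2001). Non-parametric estimation of the residual distribution, *Scand. J. Statist.* **28**, 549–567.

[2] Q. Chen, V. Syrgkanis and M. Austern (2022). Debiased machine learning without sample-splitting for stable estimators, arXiv:2206.01825.

[3] W. Hoeffding (1963). Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.* **58**, 13–30.

[4] E. Mammen (1996). Empirical process of residuals for high-dimensional linear models, *Ann. Statist.* **24**, 307–335.

[5] U. U. Müller, A. Schick and W. Wefelmeyer (2004). Estimating the error distribution function in nonparametric regression, Technical report, arXiv:1810.01645.

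[6] U. U. Müller, A. Schick and W. Wefelmeyer (2007). Estimating the error distribution in semiparametric regression, *Statist. Decisions* **25**, 1–18.

[7] U. U. Müller, A. Schick and W. Wefelmeyer (2009). Estimating the error distribution function in nonparametric regression with multivariate covariates, *Statist. Probab. Lett.* **79**, 957–964.

[8] N. Neumeyer and I. Van Keilegom (2010). Estimating the error distribution in nonparametric multiple regression with applications to model testing, *J. Multivariate Anal.* **101**, 1067–1078.

[9] A. B. Tsybakov (2009). *Introduction to Nonparametric Estimation*, Springer, New York.

[10] A. W. van der Vaart and J. A. Wellner (1996). *Weak Convergence and Empirical Processes, With Applications to Statistics*, Springer, New York.
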